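\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\T}{{\scriptscriptstyle\mathrm{T}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\st}{\le_{\mathrm{st}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

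\title{\bf Wilks Inequalities for Envelope Models\\ and Enveloped Huber Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of an envelope model rest on chi-square limits derived at a fixed regular parameter. We show that the usual degrees of freedom survive, as an inequality, with no condition on signal strength or eigenvalue gaps. Suppose the immaterial part of the $p$ predictors is normal and independent of the remaining data, whose distribution is arbitrary. Then the likelihood ratio statistic for envelope dimension $u$ is stochastically smaller than an explicit pivot at every sample size $n$ at which it is defined. For a scalar response, the worst-case size of the chi-square test tends to its nominal level if and only if $p\sqrt{p-u}/n\to0$. For enveloped Huber regression with fixed $p$, under uniform moment and nondegeneracy bounds, the minimized moment criterion is uniformly asymptotically dominated by $\chi^2_{p-u}$ for errors independent of the predictors and by $\chi^2_p$ for heteroscedastic errors, provided certain fourth cross moments of the predictors vanish. Without this proviso the size can be arbitrarily close to one for large $p$. The main tool is a Gaussian waist inequality for symmetric sets, which we prove by running a min-max principle along the heat flow.

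\vskip10pt
\noindent{\bf Keywords:} Envelope model; Finite-sample inference; Generalized method of moments; Huber regression; Waist inequality
\end{abstract}

\section{Introduction}

Envelope models reduce estimation variance by removing a part of the data that is immaterial to the regression. \cite{clc} developed them for responses and \cite{chs} for predictors; \cite{cook} gives a general account. \cite{zcz} introduced enveloped Huber regression (EHR), which replaces the normal likelihood by the generalized method of moments (GMM) and allows heavy-tailed, heteroscedastic errors. All of these gains depend on the envelope dimension $u$, which the theory of EHR takes as known. \cite{zm} gave consistent selection rules for $u$, and \cite{ec} averaged over it. The classical tool is a goodness-of-fit test with $r(p-u)$ degrees of freedom, where $p$ variables are enveloped and $r$ are not. \cite{schott} refined this approximation for response envelopes by finding the null distribution as some nuisance parameters tend to infinity.

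The chi-square limit is obtained by replacing the model with its tangent space \citep{hansen,shapiro}. That step is not uniform. An envelope model is singular along the models of smaller dimension, and the truth is near these when a material coefficient is weak or two material eigenvalues nearly tie. At singular points a likelihood ratio test can over-reject \citep{drton}. \cite{am} bounded minimum distance statistics through the curvature of the model, but the curvature here is unbounded. Sharper bounds are known for special constraints, such as rank conditions with Kronecker covariance \citep{gkmc}; see also \cite{bn}. For envelopes, the obvious valid bound evaluates the statistic at the true subspace. It has $(u+r)(p-u)$ degrees of freedom.

In this paper we show that minimizing over the subspace removes the extra $u(p-u)$ degrees of freedom, however poorly the subspace is identified. The reason is topological, so the argument needs neither a linear approximation of the model nor an invariant weight matrix. It has three consequences.

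First, when the immaterial part is normal and independent of the remaining data, the likelihood ratio statistic is dominated by a pivot for every $n>p+r$. This covers normal predictor and response envelopes, and it allows an arbitrary distribution for the response in a predictor envelope. Second, under the same assumption and for $r=1$, we find the exact range of $(n,p,u)$ in which the chi-square test is uniformly valid. Third, for fixed $p$ and under uniform moment and nondegeneracy bounds, we obtain uniformly valid tests and confidence regions from the EHR criterion. This requires a fourth-moment condition that holds, for instance, for elliptical predictors. We show by example that the condition cannot be dropped.

The geometric tool descends from the waist inequality of \cite{gromov}. \citet[Theorem 4.2]{ak} proved that the zero set of an odd map into $\real^\ell$ has Gaussian neighborhoods at least as large as those of a subspace of codimension $\ell$. The envelope constraint does not come in this form, because it involves an unknown subspace. We extend their Gaussian inequality to every closed symmetric set that meets all odd images of the $\ell$-sphere. Our proof avoids Gromov's convex partitions. It combines the semigroup approach to isoperimetry \citep{bl} with the Morse index bound for min-max critical points \citep{ls}.

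Section 2 describes the model and Section 3 defines the test statistics. Section 4 states the results. All proofs are in the Appendix.

\section{The Model}

\subsection{Notation}
For a subspace $S$ of $\real^p$, $\bP_S$ and $\bQ_S$ are the projections onto $S$ and $S^\perp$. We say that $S$ reduces a symmetric matrix $\Sigma$ if $\Sigma S\subset S$. We write $|A|$, $\|A\|$, $\|A\|_F$ and $A^\dagger$ for the determinant, operator norm, Frobenius norm and Moore--Penrose inverse. The unit sphere in $\real^{\ell+1}$ is $\sph^\ell$, and $\dist$ is Euclidean distance, with matrices treated as vectors. The relation $X\st Y$ means $\pr(X>t)\le\pr(Y>t)$ for all $t$. The upper $\alpha$ quantile of $\chi^2_j$ is $\chi^2_j(\alpha)$, and $W_d(j)$ is the $d\times d$ Wishart distribution with $j$ degrees of freedom and identity scale.

\subsection{Enveloped Huber regression}
Fix $k>0$ and let $\psi(t)=\max\{\min(t,k),-k\}$. The linear Huber model is
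\begin{equation}\label{model}
y=\mu^*+\bx^\T\beta^*+\epsilon,\qquad \ev[\psi(\epsilon)\mid\bx]=0,
\end{equation}
where $\bx\in\real^p$ has mean $\mu_x^*$ and covariance $\Sigma_x^*\succ0$. The error needs no moments and may depend on $\bx$.

Throughout, $0\le u<p$ and $m=p-u$. Let $\cM_u$ be the set of pairs $(B,\Sigma)$, with $B\in\real^{p\times r}$ and $\Sigma$ a symmetric $p\times p$ matrix, for which some $u$-dimensional subspace reduces $\Sigma$ and contains $\spn(B)$. This set is closed because the Grassmannian is compact. In model \eqref{model} we have $r=1$, and the EHR hypothesis is
\[
H_u:\quad(\beta^*,\Sigma_x^*)\in\cM_u .
\]
A reducing subspace can be enlarged by adding eigenvectors, so $H_u$ says that the envelope dimension is at most $u$. The subspace need not be unique.

\section{Test Statistics}

Let $\theta=(\mu,\beta,\vech\Sigma_x,\mu_x)$ and $\bw=(1,\bx^\T)^\T$. The EHR moment function is
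\[
\bg(y,\bx;\theta)=\begin{pmatrix}\psi(y-\mu-\bx^\T\beta)\,\bw\\ \vech\{\Sigma_x-(\bx-\mu_x)(\bx-\mu_x)^\T\}\\ \mu_x-\bx\end{pmatrix}.
\]
Let $G_n(\theta)$ be its sample average. The unconstrained estimator $\tilde\theta$ solves $G_n(\tilde\theta)=0$, and $\hat\Delta$ is the inverse of the sample average of $\bg\bg^\T$ at $\tilde\theta$. Define
\[
J_n(u,\beta)=\inf\{nG_n(\theta)^\T\hat\Delta G_n(\theta):\ \Sigma_x\succ0,\ (\beta,\Sigma_x)\in\cM_u\},\qquad J_n(u)=\inf_\beta J_n(u,\beta),
\]
where the first infimum is over $(\mu,\Sigma_x,\mu_x)$. Thus $J_n(u)$ is the minimum of the criterion that defines the EHR estimator.

For the likelihood ratio we allow $y\in\real^r$. Let $C$ be the centered matrix of sums of squares and products of $(y_i,\bx_i)$, $i\le n$. For a subspace $E$, let $C_{y,E}$ and $C_{E^\perp}$ be the corresponding matrices for $(y,\bP_E\bx)$ and $\bQ_E\bx$, in orthonormal coordinates. Put
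\[
L_n(u)=\min_{\dim E=u}\{\log|C_{y,E}|+\log|C_{E^\perp}|-\log|C|\}.
\]
Then $nL_n(u)$ is twice the log likelihood ratio for the normal predictor envelope. It is also the statistic for the response envelope, when $\bx$ is read as the response and $y$ as the design.

Both statistics are global minima. Our bounds do not apply to a larger value returned by a local optimizer. If $\hat u$ is the smallest dimension not rejected, then $\hat u$ exceeds the true dimension only when the true dimension is rejected. Each valid test below therefore gives a lower confidence bound for the dimension.

\section{Finite-Sample and Asymptotic Theory}

\subsection{A Gaussian comparison}
Fix a $u$-dimensional subspace $S$ and let $R=\bP_S-\bQ_S$ be the reflection in $S$. All our upper bounds come from the following result.

\begin{theorem}\label{t1}
Let $s\ge0$. Let $B(z)\in\real^{p\times r}$, $\Sigma(z)=\Sigma(z)^\T\in\real^{p\times p}$ and $h(z)\in\real^s$ be continuous in $z\in\real^N$, with
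\begin{equation}\label{equi}
B(-z)=RB(z),\qquad\Sigma(-z)=R\Sigma(z)R,\qquad h(-z)=-h(z).
\end{equation}
Let $M=\{z:(B(z),\Sigma(z))\in\cM_u,\ h(z)=0\}$. If $Z\sim N(0,I_N)$, then $\dist^2(Z,M)\st\chi^2_{rm+s}$.
\end{theorem}

The bound does not involve $N$, and the maps need not be smooth. The theorem combines an analytic statement with a topological one.

\begin{proposition}\label{p1}
Let $\ell\ge1$, and let $M=-M$ be a closed subset of $\real^N$ that meets the image of every continuous odd map $\sph^\ell\to\real^N$. If $Z\sim N(0,I_N)$, then $\dist^2(Z,M)\st\chi^2_\ell$.
\end{proposition}

\begin{proposition}\label{p2}
Let $\ell=rm+s$, and let $B,\Sigma,h$ be continuous maps as in \eqref{equi}, defined on $\sph^\ell$. Then some $\omega\in\sph^\ell$ has $(B(\omega),\Sigma(\omega))\in\cM_u$ and $h(\omega)=0$.
\end{proposition}

\subsection{The likelihood ratio}
We use the following null hypothesis.
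\begin{itemize}
\item[(N)] There is a $u$-dimensional subspace $S$, with orthonormal bases $\Gamma$ of $S$ and $\Gamma_0$ of $S^\perp$, such that the $\Gamma_0^\T\bx_i$ are i.i.d.\ normal with covariance $\Omega_0\succ0$ and are independent of $\{(y_i,\Gamma^\T\bx_i)\}_{i\le n}$. Also, $C_{y,S}\succ0$ almost surely.
\end{itemize}
The vectors $(y_i,\Gamma^\T\bx_i)$ may be heavy-tailed, dependent or fixed. Both normal envelope models satisfy (N). So does a regression with normal predictors whose errors are Cauchy with a scale depending on the material part.

\begin{theorem}\label{t2}
Let $\nu=n-p-r-1\ge0$. Let $\lambda_d$ be the smallest eigenvalue of a $W_d(\nu+d)$ matrix. In each ratio below, the numerator and denominator are independent.
\begin{itemize}
\item[(a)] Under (N), with $d=p-u$,
\begin{equation}\label{pivot}
L_n(u)\st d\log\Big(1+\frac{\chi^2_{rm}}{d\,\lambda_d}\Big).
\end{equation}
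\item[(b)] If in addition the $(y_i,\bx_i)$ are i.i.d.\ nonsingular normal, \eqref{pivot} also holds with $d=u+r$.
\item[(c)] Let $r=1$. For every $t$, the supremum of $\pr\{L_n(u)>t\}$ over the laws in (b) is at least $\pr\{\log(1+\chi^2_m/\chi^2_{n-p-1})>t\}$.
\end{itemize}
\end{theorem}

The right side of \eqref{pivot} has no unknown parameters, so its quantiles give tests of level $\alpha$ in finite samples. For fixed $p$ and $r$, $n$ times this pivot converges to $\chi^2_{rm}$.

\begin{remark}
The variable in (c) is the log likelihood ratio of the partial $F$ test that one would use if $S$ were known. Part (c) is a limiting argument of the kind used by \cite{schott}. When $r=1$ and $u=p-1$, the bounds in (a) and (c) coincide. Referring $(n-p-1)(e^{L_n(u)}-1)$ to $F_{1,n-p-1}$ then gives worst-case size exactly $\alpha$ for every $n\ge p+2$. We have not proved that the $F$ distribution is least favorable when $0<u<p-1$.
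\end{remark}

The next result lets $p$ and $u$ vary freely with $n$.

\begin{theorem}\label{t3}
Fix $r$ and $\alpha\in(0,1)$, and let $n>p+r$. Let $\alpha_n$ be the supremum of $\pr\{nL_n(u)>\chi^2_{rm}(\alpha)\}$ over all laws satisfying (N). If $p\sqrt{p-u}/n\to0$, then $\limsup\alpha_n\le\alpha$. When $r=1$,
\[
\alpha_n\to\alpha\quad\text{if and only if}\quad p\sqrt{p-u}/n\to0 .
\]
\end{theorem}

For bounded $u$ the condition is $p=o(n^{2/3})$, a rate familiar from regular problems \citep{portnoy,hmzx}. The proof shows that the same condition is necessary for the chi-square approximation to the partial $F$ test. Thus the $u(p-u)$ possibly unidentified parameters of the subspace do not shrink the range of validity.

\subsection{The EHR criterion}
Now let $r=1$, let $p$, $u$ and $k$ be fixed, and let the observations be i.i.d. For a constant $K$ and an integer $s\ge0$, consider the following conditions.
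\begin{itemize}
\item[(i)] Model \eqref{model} and $H_u$ hold.
\item[(ii)] $\ev\|\bx\|^5\le K$, and $\pr(\,||\epsilon|-k|\le t)\le Kt$ for all $t>0$.
\item[(iii)] All eigenvalues of $U_1=\ev[\psi'(\epsilon)\bw\bw^\T]$ and of $V=\ev[\bg\bg^\T]$, evaluated at $\theta^*$, are at least $1/K$.
\item[(iv)] Some $u$-dimensional reducing subspace $S\ni\beta^*$ of $\Sigma_x^*$ satisfies, with $\tilde\bx=\bx-\mu_x^*$,
\begin{equation}\label{cross}
\ev[(a^\T\tilde\bx)^3(b^\T\tilde\bx)]=\ev[(a^\T\tilde\bx)(b^\T\tilde\bx)^3]=0\qquad(a\in S,\ b\in S^\perp),
\end{equation}
and $\rank(\bP_S\Upsilon_\beta\bQ_S)\le s$. Here $\Upsilon_\beta$ is the slope block of $U_1^{-1}\ev[\psi^2(\epsilon)\bw\bw^\T]U_1^{-1}$.
\end{itemize}
Conditions (ii) and (iii) are uniform versions of the usual GMM conditions. They restrict neither $\beta^*$ nor the eigenvalue gaps. Condition \eqref{cross} holds when $\bx$ is elliptical, and when $\bP_S\bx$ and $\bQ_S\bx$ are independent.

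The rank condition always holds with $s=\min(u,p-u)$. It holds with $s=0$ when $\epsilon$ is independent of $\bx$, because $\Upsilon_\beta$ is then a multiple of $\Sigma_x^{*-1}$. It also holds with $s=0$ when $\bQ_S\bx$ is independent of $(\epsilon,\bP_S\bx)$, because each factor of the sandwich is then block diagonal after centering.

\begin{theorem}\label{t4}
With suprema taken over all laws satisfying (i)--(iv), for every $t>0$,
\begin{align}
\limsup_{n\to\infty}\ \sup\pr\{J_n(u)>t\}&\le\pr(\chi^2_{p-u+s}>t),\label{J1}\\
\limsup_{n\to\infty}\ \sup\pr\{J_n(u,\beta^*)>t\}&\le\pr(\chi^2_{2p-u}>t).\label{J2}
\end{align}
If $s=0$ and $K$ is large enough, equality holds in \eqref{J1}.
\end{theorem}

Under \eqref{cross}, therefore, $p$ degrees of freedom suffice for any form of heteroscedasticity. The simulations of \cite{zcz} use normal predictors with $p=12$ and $u=2$. With $k$ fixed, the theorem gives $10$ degrees of freedom for their homoscedastic designs and at most $12$ for their heteroscedastic ones. Evaluation at the true subspace gives $30$.

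\begin{remark}
By \eqref{J2}, $\{\beta:J_n(u,\beta)\le\chi^2_{2p-u}(\alpha)\}$ is a uniformly valid asymptotic confidence region, whatever the value of $s$. At a fixed regular law with $u\ge1$, the classical GMM expansion makes $J_n(u,\beta)-J_n(u)$ locally equivalent to the Wald statistic of the EHR estimator. The region then has the center and shape of the EHR Wald ellipsoid. Its limiting squared radius is $\chi^2_{2p-u}(\alpha)-\chi^2_{p-u}$, which is $p+O_P(\sqrt p)$, as is that of the Wald ellipsoid.
\end{remark}

The EHR model itself asks only that the material and immaterial parts be uncorrelated. This is not enough.

\begin{theorem}\label{t5}
Let $p=6j$ and $u=4j$ with $j\ge1$. For all $t,\delta>0$ there are a constant $K$ and a sequence of laws satisfying (i)--(iii), with $\epsilon\sim N(0,1)$ independent of $\bx$, such that
\[
\liminf_{n\to\infty}\pr\{J_n(u)>t\}\ge\pr(\chi^2_{3j}>t)-\delta .
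\]
\end{theorem}

The nominal number of degrees of freedom here is $2j$. A nominal $5\%$ test can thus reject with probability above $11\%$ when $j=1$, and with probability near one when $j$ is large.

Finally, normal predictors allow a finite-sample confidence region for EHR. For a candidate $(\mu,\beta)$, put $a_i=\psi(y_i-\mu-\bx_i^\T\beta)\bw_i$. Let $\pi_1$ be the p-value of $(\sum a_i)^\T(\sum a_ia_i^\T)^\dagger(\sum a_i)$ under all $2^n$ sign changes of the $a_i$. For $\beta\ne0$, compute $L_n(u-1)$ with response $\beta^\T\bx$ and with the $p-1$ orthonormal coordinates of $\bx$ in $\beta^\perp$ as predictors. Let $\pi_2$ be its p-value from Theorem \ref{t2}(b). For $\beta=0$ put $\pi_2=1$.

\begin{corollary}\label{c1}
Assume \eqref{model} and $H_u$, with $1\le u<p<n$. Let $\bx$ be normal, and let $\epsilon$ be symmetric about zero given $\bx$. Then
\[
\{(\mu,\beta):\ \chi^2_{p+1}(\pi_1)+\chi^2_{p-u}(\pi_2)\le\chi^2_{2p+1-u}(\alpha)\}
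\]
covers $(\mu^*,\beta^*)$ with probability at least $1-\alpha$.
\end{corollary}

Here the error may have no moments, and its scale may depend on all of $\bx$.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

For a continuous $f:\real^N\to[0,\infty)$, define
\[
c(f)=\inf_\phi\max_{\omega\in\sph^\ell}f(\phi(\omega)),
\]
where $\phi$ ranges over continuous odd maps $\sph^\ell\to\real^N$. The zero map shows that $c(f)\le f(0)$. The next lemma is a version of the standard index bound \citep{ls}. We include a proof because the symmetry fixes the origin.

\begin{lemma}\label{l1}
Suppose that $f$ is smooth and even, tends to infinity at infinity, and has only nondegenerate critical points. Then $f$ has a critical point at level $c(f)$ whose Hessian has at most $\ell$ negative eigenvalues.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l1}]
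Write $c=c(f)$. Each sublevel set contains finitely many critical points, so some interval $(c,c+\delta]$ contains no critical value. Suppose the claim is false. Let $\mathcal B$ be the set of points that the flow $\dot z=-\nabla f(z)$ carries to a critical point at level $c$. By the stable manifold theorem, $\mathcal B$ is a countable union of submanifolds of codimension at least $\ell+1$.

Choose a smooth odd $\phi$ with $\max f\circ\phi<c+\delta$. The map $(\omega,A)\mapsto\phi(\omega)+A\omega$ is a submersion on $\sph^\ell\times\real^{N\times(\ell+1)}$. The preimage of $\mathcal B$ therefore has dimension less than $N(\ell+1)$, and its projection to the $A$ coordinate is a null set. After adding a small linear map, we may assume that $\phi$ avoids $\mathcal B$.

Every trajectory starting in the image of $\phi$ now converges to a critical point below level $c$. Since $f$ decreases along the flow and the image is compact, the whole image lies in $\{f<c\}$ after a finite time. The flow is odd, so this contradicts the definition of $c$.
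\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
The zero map shows that $0\in M$, so we may assume $\ell<N$. Let $F_j$ be the distribution function of $(\chi^2_j)^{1/2}$. Fix $\varrho,b>0$ and put $O=\{z:\dist(z,M)>\varrho,\ \|z\|<b\}$. Since $b$ is arbitrary, it suffices to prove $\pr(Z\notin O)\ge F_\ell(\varrho)$. We may assume that $O$ is nonempty. For $t>0$ define
\[
v(z,t)=\pr(z+\sqrt t\,Z\notin O)\in(0,1),\qquad f(z,t)=\sqrt t\,F_\ell^{-1}(v(z,t)).
\]
The function $f$ is smooth and even in $z$. It tends to infinity with $\|z\|$, uniformly for $t$ in compact subsets of $(0,\infty)$. We will show that $c_0(t)=c(f(\cdot,t))$ is nondecreasing.

\emph{Step 1: if $\nabla f=0$ and $\nabla^2f$ has at most $\ell$ negative eigenvalues, then $\partial_tf\ge0$.} At such a point $\nabla^2v$ is a positive multiple of $\nabla^2f$. Let $\bP$ project onto the span of its $\ell$ lowest eigenvectors, and put $q=F_\ell^{-1}(v)$. The heat equation and differentiation of the normal density give
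\[
2t\,\partial_tv=t\tr\nabla^2v\ \ge\ t\tr(\bP\nabla^2v)=\ev\big[1\{z+\sqrt tZ\notin O\}(\|\bP Z\|^2-\ell)\big].
\]
Among events of probability $v$, this expectation is smallest for $\{\|\bP Z\|\le q\}$. Its value there is $-qF_\ell'(q)$, because $\{qF_\ell'(q)\}'=(\ell-q^2)F_\ell'(q)$. Hence
\[
\partial_tf=\frac{q}{2\sqrt t}+\frac{\sqrt t\,\partial_tv}{F_\ell'(q)}\ge0 .
\]

\emph{Step 2: $c_0(1)\ge c_0(t_0)$ for $0<t_0<1$.} For $A\succeq0$, put $f_A(z,t)=f(z,t)+z^\T Az$ and $c_A(t)=c(f_A(\cdot,t))$. Let $b_0=\max_{t\in[t_0,1]}f(0,t)$, which bounds $c_A$ on $[t_0,1]$. The set
\[
\mathcal K=\{z:\ \min_{t\in[t_0,1]}f(z,t)\le b_0+1\}
\]
is compact, and it contains the image of every nearly optimal map in the definition of $c_A(t)$. It follows that $c_A$ is Lipschitz on $[t_0,1]$ and that $c_A(t)\to c_0(t)$ as $A\to0$.

For each $t$, almost every symmetric $A$ makes all critical points of $f_A(\cdot,t)$ nondegenerate. Away from the origin this follows from Sard's theorem, since $A\mapsto Az$ is onto. At the origin it says that $\nabla^2f(0,t)+2A$ is nonsingular. By Fubini's theorem, there are arbitrarily small $A\succ0$ for which nondegeneracy holds at almost every $t$. Fix such an $A$.

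Let $t\in(t_0,1)$ be a nondegenerate time at which $c_A$ is differentiable. Take nondegenerate times $t_i\to t$ with $t_i\ne t$. Lemma \ref{l1} gives critical points $z_i\in\mathcal K$ of $f_A(\cdot,t_i)$ at level $c_A(t_i)$. Along a subsequence they converge to a critical point $z$ of $f_A(\cdot,t)$ at level $c_A(t)$, with at most $\ell$ negative Hessian eigenvalues. By the implicit function theorem, the points $(z_i,t_i)$ eventually lie on a smooth curve of critical points through $(z,t)$. Differentiating along this curve gives $c_A'(t)=\partial_tf(z,t)$.

At this point $\|\nabla f\|\le2\|A\|\|z\|$, and the $(\ell+1)$th smallest eigenvalue of $\nabla^2f$ is at least $-2\|A\|$. Given $\delta>0$, Step 1 and the compactness of $\mathcal K\times[t_0,1]$ show that $\partial_tf\ge-\delta$ at all such points once $\|A\|$ is small enough. Integrating gives $c_A(1)\ge c_A(t_0)-\delta$. Now let $A\to0$ and then $\delta\to0$.

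\emph{Step 3.} If $z\in M$, the ball of radius $\varrho$ about $z$ misses $O$, so $v(z,t)\ge F_N(\varrho/\sqrt t)$. Every odd map meets $M$. Therefore
\[
f(0,1)\ge c_0(1)\ge c_0(t_0)\ge\sqrt{t_0}\,F_\ell^{-1}\{F_N(\varrho/\sqrt{t_0})\}.
\]
For each $j$, $\log\{1-F_j(q)\}\sim-q^2/2$ as $q\to\infty$. The right side thus tends to $\varrho$ as $t_0\to0$, and $v(0,1)\ge F_\ell(\varrho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
We use the mod 2 Euler number \citep[Chapter 5]{hirsch}. Consider a real vector bundle over a closed manifold, with rank equal to the dimension of the manifold. If some smooth section has an odd number of zeros, all nondegenerate, then every continuous section has a zero.

Let $\mathrm{Gr}$ be the Grassmannian of $u$-dimensional subspaces of $\real^p$. Over $\sph^\ell\times\mathrm{Gr}$, take the bundle whose fiber at $(\omega,E)$ is $\mathrm{Hom}(E,E^\perp)\oplus(E^\perp)^r\oplus\real^s$. Its rank $um+rm+s$ equals the dimension of the base. The involution
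\[
(\omega,E;\,X_1,X_2,X_3)\mapsto(-\omega,RE;\,RX_1R,RX_2,-X_3)
\]
acts freely on the base, so the bundle descends to the quotient manifold. By \eqref{equi}, so does the section
\[
(\bQ_E\Sigma(\omega)\bP_E,\ \bQ_EB(\omega),\ h(\omega)).
\]
A zero of this section is what we seek.

It remains to count zeros for one choice of $(B,\Sigma,h)$. Use coordinates in which $S$ is spanned by the first $u$ basis vectors. Take $\Sigma=\diag(1,\dots,p)$, with diagonal blocks $\Sigma_1$ and $\Sigma_2$. Let the upper $u\times r$ block $B_1$ of $B$ have all entries equal to one. Let the entries of the lower block $B_2$ and of $h$ be the first $\ell$ coordinates of $\omega$. Then \eqref{equi} holds.

A reducing subspace of $\Sigma$ is a coordinate subspace. If it has dimension $u$ and contains $\spn(B)$, it equals $S$. So the zeros are $E=S$, $\omega=\pm(0,\dots,0,1)$, which form one point of the quotient. Write a nearby $E$ as the graph of $A\in\real^{m\times u}$. In a local trivialization the section is $(\Sigma_2A-A\Sigma_1,\ B_2-AB_1,\ h)$. This is an invertible linear function of the local coordinates $(A,B_2,h)$, so the zero is nondegenerate.
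\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The set $M$ is closed. It is symmetric because $(B,\Sigma)\mapsto(RB,R\Sigma R)$ preserves $\cM_u$. For any continuous odd $\phi:\sph^{rm+s}\to\real^N$, Proposition \ref{p2} applied to $(B,\Sigma,h)\circ\phi$ shows that $\phi$ meets $M$. Apply Proposition \ref{p1}.
\end{proof}

For positive definite matrices of order $q$, let $D(C,C')=\tr(C'^{-1}C)-\log|C'^{-1}C|-q$. This is twice the Kullback--Leibler divergence from $N(0,C)$ to $N(0,C')$, so it splits into nonnegative marginal and conditional terms. The condition $(C'_{xy},C'_{xx})\in\cM_u$ says that $C'$ is block diagonal with respect to $(\real^r\oplus E,E^\perp)$ for some $E$. Minimizing over the blocks gives
\begin{equation}\label{kl}
L_n(u)=\min\{D(C,C'):\ C'\succ0,\ (C'_{xy},C'_{xx})\in\cM_u\}.
\end{equation}
Below, subscript 1 refers to $(y,\Gamma^\T\bx)$ and subscript 2 to $\Gamma_0^\T\bx$. Changing the sign of $C'_{12}$ sends $(C'_{xy},C'_{xx})$ to $(RC'_{xy},RC'_{xx}R)$.

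\begin{proof}[Proof of Theorem \ref{t2}]
(a) Condition on the data in block 1 and regress block 2 on it. Normal regression theory gives
\begin{equation}\label{bart}
C_{12}=C_{11}^{1/2}Z\Omega_0^{1/2},\qquad C_{22}=\Omega_0^{1/2}(W+Z^\T Z)\Omega_0^{1/2},
\end{equation}
where $Z$ is a $(u+r)\times m$ standard normal matrix and $W\sim W_m(\nu+m)$ is independent of $Z$. Condition also on $W$, and fix $\tau>0$. Define $C'(z)\succ0$ by keeping $C_{11}$ and replacing $(Z,W)$ by $(z,(1+\tau)W)$ in \eqref{bart}.

Only the off-diagonal blocks of $C'(z)$ change sign with $z$. Theorem \ref{t1} with $s=0$ therefore applies to the set $M$ of $z$ for which $C'(z)$ is feasible in \eqref{kl}. The marginal term of block 1 vanishes, and the conditional term is
\[
D(C,C'(z))=\frac{m+\tr\{W^{-1}(Z-z)^\T(Z-z)\}}{1+\tau}+m\log(1+\tau)-m .
\]
This is at most $m\log(1+\tau)$ when $\|Z-z\|_F^2\le m\tau\lambda_{\min}(W)$. Hence
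\[
\pr\{L_n(u)\le m\log(1+\tau)\}\ge\pr\{\dist^2(Z,M)\le m\tau\lambda_{\min}(W)\}\ge\pr(\chi^2_{rm}\le m\tau\lambda_m).
\]
Since $\tau$ is arbitrary, this is \eqref{pivot}.

(b) Exchange the two blocks in the same argument.

(c) Let block 1 have covariance $\Sigma_1$, let $\Omega_0=I$, and let $C$ come from this law. Let $L^\delta$ be the statistic after each $\bx_i$ is replaced by $T_\delta\bx_i$, where $T_\delta=\bP_S+\delta\bQ_S$. The transformed law is still of the form in (b). By \eqref{kl} and the invariance of $D$, we have $L^\delta=D(C,C^\delta)$ for some $C^\delta$ with $(T_\delta C^\delta_{xy},T_\delta C^\delta_{xx}T_\delta)\in\cM_u$.

Put $\beta^\delta=(C^\delta_{xx})^{-1}C^\delta_{xy}$. The vectors
\[
(T_\delta C^\delta_{xx}T_\delta)^iT_\delta^{-1}\beta^\delta=T_\delta^{-1}(T_\delta^2C^\delta_{xx})^i\beta^\delta,\qquad i=0,\dots,u,
\]
lie in a $u$-dimensional subspace and are linearly dependent. Take any sequence $\delta\to0$ along which $L^\delta$ is bounded. Sublevel sets of $D(C,\cdot)$ are compact, so along a subsequence $C^\delta\to C'\succ0$ and $\beta^\delta\to\beta'$. The vectors $(\bP_SC'_{xx})^i\beta'$, $0\le i\le u$, are then dependent. There are two cases.

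If $\beta'\in S$, the conditional term for $y$ given $\bx$ shows that $D(C,C')\ge L_F$. Here $L_F$ is the log ratio of the residual sums of squares of $y$ on $\Gamma^\T\bx$ and of $y$ on $\bx$. It is distributed as $\log(1+\chi^2_m/\chi^2_{n-p-1})$.

If $\beta'\notin S$, the vectors with $i\ge1$ must themselves be dependent, since they lie in $S$. They then span a proper subspace of $S$ that contains $\bP_SC'_{xy}$ and is invariant under $\bP_SC'_{xx}\bP_S$. So $C'_{11}$ has a unit eigenvector orthogonal to the $y$ axis, and
\[
D(C,C')\ge D(C_{11},C'_{11})\ge L':=\min_g\log(g^\T C_{11}g\cdot g^\T C_{11}^{-1}g),
\]
where $g$ ranges over unit vectors orthogonal to that axis. This case cannot occur when $u=0$, and we then put $L'=\infty$.

We have shown that $\liminf_{\delta\to0}L^\delta\ge\min(L_F,L')$. Choose $\Sigma_1$ with eigenvalues $1,\kappa,\dots,\kappa^u$, such that the $y$ axis has equal coordinates in its eigenbasis. The coordinates of an admissible $g$ sum to zero, so two of them exceed in modulus a constant $c_u>0$. Thus $g^\T\Sigma_1g\cdot g^\T\Sigma_1^{-1}g\ge c_u^4\kappa$. The distribution of $\Sigma_1^{-1/2}C_{11}\Sigma_1^{-1/2}$ does not depend on $\kappa$, so $L'\to\infty$ in probability as $\kappa\to\infty$. Fatou's lemma completes the proof.
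\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Assume $p\sqrt m/n\to0$, and take any sequence of laws satisfying (N). Let $\Xi=C_{11}^{-1/2}C_{12}C_{22}^{-1/2}$. By rotation invariance of the centered data in block 2, $\Xi$ is independent of $(C_{11},C_{22})$ and is distributed as a $(u+r)\times m$ corner of a Haar orthogonal matrix of order $n-1$. Its density on $\{\|\Xi\|<1\}$ is proportional to $\exp\{-(\nu-1)\Phi(\Xi)/2\}$ \citep[Chapter 7]{eaton}, where
\[
\Phi(\Xi)=-\log|I-\Xi^\T\Xi|=\sum_{i\ge1}i^{-1}\tr\{(\Xi^\T\Xi)^i\}.
\]
The first term is $\|\Xi\|_F^2$. The others are multiples of powers of Schatten norms and are convex.

The theorem of \cite{caffarelli} states that the Brenier map from the standard normal law to a law with a log-concave density relative to it is $1$-Lipschitz. By uniqueness, this map is odd when the target is symmetric. We may therefore write $\Xi=T(Z')$, where $Z'$ is standard normal and independent of $(C_{11},C_{22})$, and $T$ is odd and $(\nu-1)^{-1/2}$-Lipschitz.

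Let $C'(z)$ have diagonal blocks $C_{11},C_{22}$ and off-diagonal block $C_{11}^{1/2}T(z)C_{22}^{1/2}$. Apply Theorem \ref{t1} to this family, conditionally on $(C_{11},C_{22})$. It gives $X\st\chi^2_{rm}$ and a matrix $\Xi'=T(z)$ with $(C'_{xy}(z),C'_{xx}(z))\in\cM_u$ and $\|\Xi-\Xi'\|_F^2\le X/(\nu-1)$. By \eqref{bart} and the standard bounds on the singular values of a normal matrix, $\|\Xi\|^2\le\|Z\|^2/\lambda_{\min}(W)=O_P(p/n)$. Since $X=O_P(m)$, the quantity $\xi=\max(\|\Xi\|,\|\Xi'\|)$ also satisfies $\xi^2=O_P(p/n)$.

When $\xi<1$ we have $C'(z)\succ0$ and
\[
D(C,C'(z))=\Phi(\Xi)-\Phi(\Xi')-\langle\nabla\Phi(\Xi'),\Xi-\Xi'\rangle.
\]
On the segment from $\Xi'$ to $\Xi$, the second derivative of $\tr\{(\Xi^\T\Xi)^i\}$ in a direction $A$ is at most $2i(2i-1)\xi^{2i-2}\|A\|_F^2$. Summing over $i$ and using \eqref{kl},
\[
nL_n(u)\le\frac{n}{\nu-1}\cdot\frac{1+\xi^2}{(1-\xi^2)^2}\,X=X+O_P(mp/n)=X+o_P(\sqrt m).
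\]
The probability that $\chi^2_{rm}$ falls in a given interval of length $\delta\sqrt m$ tends to zero with $\delta$, uniformly in $m$ and in the interval. Hence $\limsup\alpha_n\le\alpha$.

Now let $r=1$, with no growth assumption. The variable $L_F$ has density proportional to $e^{-(n-p-1)t/2}(1-e^{-t})^{m/2-1}$. Its ratio to the density of $\chi^2_m/(n-p/2)$ is proportional to $e^{(p+2)t/4}\{(1-e^{-t})/t\}^{m/2-1}$. This ratio increases, because the derivative of $\log\{(1-e^{-t})/t\}$ lies in $[-1/2,0]$. So Theorem \ref{t2}(c) gives
\[
\alpha_n\ge\pr\big[\chi^2_m>\{1-p/(2n)\}\chi^2_m(\alpha)\big]\ge\alpha .
\]
Together with the upper bound, this proves sufficiency. Conversely, suppose $p\sqrt m/n\ge2\delta>0$ along a subsequence. There $\alpha_n\ge\pr\{\chi^2_m>(1-\delta/\sqrt m)\chi^2_m(\alpha)\}$. This probability exceeds $\alpha$ for each $m$, and by the central limit theorem so does its limit as $m\to\infty$. Hence $\alpha_n\not\to\alpha$.
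\end{proof}

For Theorems \ref{t4} and \ref{t5} we linearize the moment function and leave the constraint as it is. Put $U=\diag(-U_1,I,I)$ and $\Upsilon=U^{-1}VU^{-1}$. These matrices and $\theta^*$ may depend on $n$.

\begin{lemma}\label{l2}
Take a sequence of laws satisfying (i)--(iii), and closed sets $\Theta_n\ni\theta^*$. Let $M_n=\sqrt n\,\Upsilon^{-1/2}(\Theta_n-\theta^*)$ and $Z_n=-\sqrt n\,\Upsilon^{-1/2}U^{-1}G_n(\theta^*)$. Then $Z_n$ converges in distribution to $N(0,I)$, and
\[
\inf_{\theta\in\Theta_n,\ \Sigma_x\succ0}nG_n(\theta)^\T\hat\Delta G_n(\theta)=\dist^2(Z_n,M_n)+o_P(1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l2}]
The matrices $U$, $V$ and their inverses are bounded. The vector $\bg(y,\bx;\theta^*)$ has mean zero and a bounded moment of order $5/2$, so Lyapunov's theorem gives the first claim. We next show that for each $b$,
\begin{equation}\label{lin}
\sup_{\|\gamma\|\le b}\big\|\sqrt n\,G_n(\theta^*+\gamma/\sqrt n)-\sqrt n\,G_n(\theta^*)-U\gamma\big\|=o_P(1).
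\end{equation}
We have $|\psi(\epsilon-a)-\psi(\epsilon)+a\psi'(\epsilon)|\le|a|\,1\{||\epsilon|-k|\le|a|\}$. The error in the first block is therefore at most
\[
b\,\Big\|\frac1n\sum_i\psi'(\epsilon_i)\bw_i\bw_i^\T-U_1\Big\|+\frac bn\sum_i\|\bw_i\|^2\,1\{||\epsilon_i|-k|\le b\|\bw_i\|/\sqrt n\}.
\]
The first term is $O_P(n^{-1/2})$. Each indicator has mean at most $Kbn^{-1/4}+\pr(\|\bw\|>n^{1/4})$, so the second term is $o_P(1)$ by the Cauchy--Schwarz inequality. With $\bar\bx$ and $S_x$ the sample mean and covariance, the other blocks of $G_n$ are $\vech\{\Sigma_x-S_x-(\bar\bx-\mu_x)(\bar\bx-\mu_x)^\T\}$ and $\mu_x-\bar\bx$. For these, \eqref{lin} is immediate.

The first block of $-G_n$ is the gradient of a convex function of $(\mu,\beta)$, so its radial component increases along rays from $(\mu^*,\beta^*)$. By \eqref{lin} and (iii), uniformly over $(\mu,\beta)$ at distance at least $b/\sqrt n$ from that point,
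\[
\sqrt n\|G_n(\theta)\|\ge b/K-\sqrt n\|G_n(\theta^*)\|-o_P(1).
\]
Combine this with the explicit form of the other blocks. For each $b'$, the set $\{\theta:\sqrt n\|G_n(\theta)\|\le b'\}$ lies within $O_P(n^{-1/2})$ of $\theta^*$. In particular, $\tilde\theta$ does.

For $\|\theta-\theta^*\|\le1$, the difference $\|\bg(y,\bx;\theta)-\bg(y,\bx;\theta^*)\|$ is at most a constant times $(1+\|\bx\|^2)\|\theta-\theta^*\|$. The weak law for uniformly integrable arrays now gives $\hat\Delta-V^{-1}=o_P(1)$.

Both objectives in the lemma are $O_P(1)$ at $\theta^*$. With probability arbitrarily near one, both infima can therefore be restricted to $\|\gamma\|\le b$ for a large $b$. On that set $\Sigma_x\succ0$ for large $n$, and by \eqref{lin} the criterion equals $\|Z_n-\Upsilon^{-1/2}\gamma\|^2+o_P(1)$ uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
It suffices to consider an arbitrary sequence of laws. The functions $\dist(\cdot,M_n)$ are all $1$-Lipschitz, so Skorokhod's representation lets us replace $Z_n$ in Lemma \ref{l2} by an exactly normal vector. The parameters $\mu$ and $\mu_x$ are unconstrained. Minimizing over them leaves
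\begin{equation}\label{md}
\min_\vartheta\ \big\|\Upsilon_0^{-1/2}\{Y-\sqrt n(\vartheta-\vartheta^*)\}\big\|^2,\qquad Y\sim N(0,\Upsilon_0),
\end{equation}
where $\vartheta=(\beta,\Sigma_x)$ ranges over the constraint set and $\Upsilon_0$ is the corresponding block of $\Upsilon$. Since $\ev[\psi(\epsilon)\mid\bx]=0$, the matrix $\Upsilon_0$ is block diagonal, with blocks $\Upsilon_\beta$ and $\mathrm{var}\{\vech(\tilde\bx\tilde\bx^\T)\}$.

The involution $(\beta,\Sigma)\mapsto(R\beta,R\Sigma R)$ fixes $\vartheta^*$. Split $Y=Y_++Y_-$ into its even and odd parts. By \eqref{cross} and polarization, the even and odd parts of the matrix component are uncorrelated. So the cross covariance of $Y_+$ and $Y_-$ has the rank of $\bP_S\Upsilon_\beta\bQ_S$. We may thus write
\[
Y_-=AZ,\qquad Y_+=Y_0+HZ,
\]
where $Z$ is standard normal, $A$ is an isomorphism onto the odd space, $Y_0$ is even and independent of $Z$, and $\rank H\le s$.

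Condition on $Y_0$. Apply Theorem \ref{t1} to $\vartheta(z)=\vartheta^*+(Y_0+Az)/\sqrt n$ and to $h(z)=Hz$, regarded as a map into $\real^s$. For $z\in M$ we have $\vartheta(z)\in\cM_u$ and
\[
Y-\sqrt n\{\vartheta(z)-\vartheta^*\}=(A+H)(Z-z).
\]
The two terms of $Y=Y_0+(A+H)Z$ are independent and lie in complementary subspaces. The Mahalanobis norm of $(A+H)(Z-z)$ is therefore $\|Z-z\|$. So \eqref{md} is at most $\dist^2(Z,M)\st\chi^2_{m+s}$, which proves \eqref{J1}.

For \eqref{J2}, add the constraint $\beta=\beta^*$. Then \eqref{md} is the sum of a $\chi^2_p$ variable and an independent term involving only the matrix component. The even and odd parts of that component are independent. The same argument, with $B(z)\equiv\beta^*$ and $s=0$, shows that this term is dominated by $\chi^2_m$.

For the equality, take a fixed normal law with independent normal errors. Let $\Sigma_x^*$ have simple eigenvalues, and let $\beta^*$ have exactly $u$ nonzero coordinates in its eigenbasis. Near $\vartheta^*$, the set $\cM_u$ is defined by orthogonality of $\beta$ to the other $m$ eigenvectors, so it is a manifold of codimension $m$. Hence \eqref{md} converges to $\chi^2_m$.
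\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
First let $j=1$. Put $\Lambda=\diag(1,-1,0,4,2,3)$, $\eta=(1,1,0,1,1,0)^\T$ and
\[
v_1=(1,1,1,0,0,0)^\T,\quad v_2=(0,0,0,1,1,-1)^\T,\quad v_3=(1,0,1,1,0,1)^\T .
\]
Let $\Lambda(\zeta)=\Lambda+\sum_i\zeta_iv_iv_i^\T$. We claim that $\zeta=0$ is an isolated solution of $(\eta,\Lambda(\zeta))\in\cM_4$.

For small $\zeta$, this condition says that $\eta$ is orthogonal to the eigenvectors $g_3$ and $g_6$ of $\Lambda(\zeta)$ near the third and sixth basis vectors. Normalize each so that its own coordinate equals one. Second-order perturbation gives
\[
\eta^\T g_3=-\tfrac54\zeta_3-2\zeta_1^2+e_1,\qquad\eta^\T g_6=-\tfrac12\zeta_3+2\zeta_2^2+e_2,
\]
with $e_1,e_2=O(|\zeta_3|\|\zeta\|+\|\zeta\|^3)$. To check the quadratic terms, set $\zeta_3=0$, so that the matrix splits into two blocks of order three. The first two coordinates of $g_3$ are then $(-\zeta_1-\zeta_1^2,\ \zeta_1-\zeta_1^2)+O(|\zeta_1|^3)$. The fourth and fifth coordinates of $g_6$ are $(\zeta_2+\zeta_2^2,\ -\zeta_2+\zeta_2^2)+O(|\zeta_2|^3)$.

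If both inner products vanish, then $\zeta_3=O(\|\zeta\|^2)$. Eliminating $\zeta_3$ gives $4\zeta_1^2+10\zeta_2^2=O(\|\zeta\|^3)$. So $\|\zeta\|^2=O(\|\zeta\|^3)$, and the claim follows. For general $j$, take the direct sum of $j$ copies, shifting the spectra by distinct multiples of $6$. There are then $3j$ vectors $v_i$, and the claim still holds.

Let $\bx^0$ equal each $\pm\kappa v_i$ with probability $\kappa^{-3}/2$. Otherwise let it be centered normal, with covariance chosen so that $\mathrm{var}(\bx^0)=I$. This is possible for large $\kappa$, and
\[
\mathrm{var}\{\vech(\bx^0\bx^{0\T})\}=\kappa\sum_i\vech(v_iv_i^\T)\vech(v_iv_i^\T)^\T+O(1).
\]
For $b>0$, take $\bx=(I+b\sqrt{\kappa/n}\,\Lambda)^{1/2}\bx^0$ and $\beta^*=b\sqrt{\kappa/n}\,\eta$. For large $n$, conditions (i)--(iii) hold with a $K$ depending on $\kappa$.

The set $\cM_u$ is a cone and is unchanged by adding multiples of $I$ to $\Sigma$. Hence \eqref{md} equals
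\[
\dist^2\big(Z,\{z:\ b(\eta,\Lambda)+(\Upsilon_0/\kappa)^{1/2}z\in\cM_u\}\big)
\]
for a standard normal $Z$. Because $\cM_u$ is closed, this is lower semicontinuous in $\Upsilon_0/\kappa$. As $n\to\infty$ and then $\kappa\to\infty$, that matrix tends to a matrix $\Upsilon_\infty$ of rank $3j$, with range $\{0\}\times\spn\{v_iv_i^\T\}$. By the claim, the set defined with $\Upsilon_\infty$ is contained in $\ker\Upsilon_\infty\cup\{\|z\|\ge cb\}$ for some $c>0$ independent of $b$. As $b\to\infty$, the squared distance from $Z$ to this union tends to a $\chi^2_{3j}$ variable. Choose $b$ large, then $\kappa$ large, and apply Fatou's lemma and Lemma \ref{l2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Evaluate both p-values at the truth. Given the predictors, the $a_i$ are independent and symmetric, so $\chi^2_{p+1}(\pi_1)\st\chi^2_{p+1}$ conditionally. The p-value $\pi_2$ is a function of the predictors. If $\beta^*\ne0$, the auxiliary regression satisfies (N) with the $(u-1)$-dimensional subspace $S\cap\beta^{*\perp}$. Theorem \ref{t2}(b) then gives $\chi^2_m(\pi_2)\st\chi^2_m$, and this is trivial if $\beta^*=0$. Conditioning on the predictors shows that the sum is dominated by $\chi^2_{p+1+m}$.
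\end{proof}

\end{document}
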